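\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\conv}{conv}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}

\title{A short convergence proof via inversion for a subgradient algorithm in nonsmooth nonconvex multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We give a short, self-contained proof of the convergence theorem of Maleknia and Soleimani-damaneh for their multiobjective subgradient algorithm: all inner loops are finite, and every accumulation point is Clarke substationary. The algorithm and the hypotheses are unchanged. The main idea is to study the inverted vector $v/\norm{v}^2$, where $v$ is the least-norm convex combination of the stored subgradients. By the projection inequality, its squared length grows by at least a fixed amount at each null step. The same inequality, used at an accumulation point, proves substationarity without taking limits of subgradients or multipliers. The argument also gives an explicit bound on the number of steps.

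\section{Introduction}
When several nonsmooth criteria have to be minimized together, one subgradient of each is usually not enough to find a direction that improves them all. A descent method must then collect subgradients at nearby points, and its analysis must show that this collection comes to an end. We consider this question for the problem
\begin{equation}\label{MOP}
\min\ \big(f_1(x),\ldots,f_p(x)\big)\quad\text{s.t.}\quad x\in\R^n,
\end{equation}
with locally Lipschitz objectives $f_i:\R^n\to\R$.

Gebken and Peitz \cite{GP} proposed a method of this kind, assuming that their bisection for new subgradients terminates. Gebken \cite{G} later gave a bisection that is finite for weakly lower semismooth functions. Maleknia and Soleimani-damaneh \cite{MS} used instead a variant of Mifflin's line search \cite{Mif,Kiw}. Their main result \cite[Theorem 4.3]{MS} states that, if the objectives are weakly upper semismooth and one of them has a bounded initial sublevel set, every accumulation point of their method is Clarke substationary. Related methods exist on Riemannian manifolds \cite{Tang} and, for a single objective, on polyhedral sets \cite{MS2}.

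The central step in \cite{MS}, as in \cite{GP,Tang}, is to exclude an infinite run of null steps. There one bounds the squared norm along a segment by a quadratic, minimizes the quadratic, checks that the minimizer is admissible, and derives a contraction factor. For a single objective, Kong and Lewis \cite[Section 4]{KL}, following Zhang et al.\ \cite{Zhang}, turn such a quadratic estimate into a recurrence for reciprocals, which gives a sharper count.

In this paper, we reprove the theorem of \cite{MS}, together with the two termination results on which it rests. The proof is simpler in three places.
\begin{itemize}
\item \emph{Null steps.} Written in terms of $w=v/\norm{v}^2$, the projection inequality and the stopping test of the line search are both linear. Subtracting them shows that $\norm{w}^2$ grows by at least a constant. This replaces the quadratic minimization and the contraction in \cite[Theorem 4.2]{MS}.
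\item \emph{Accumulation points.} One open half-space replaces the decomposition of $v$ over the objectives and the extraction of convergent subgradients and multipliers in \cite[Theorem 4.3]{MS}.
\item \emph{Line search.} We keep the nested-interval argument of \cite{Mif,Kiw,MS}, but apply semismoothness directly to the right endpoints. The study of the iterations at which these endpoints move \cite[Lemma 3.3(iii)]{MS} is then unnecessary.
\end{itemize}

The tools themselves are known. The vector $w$ is the maximum-margin separator of the stored subgradients, and the growth argument adapts the mistake-bound proof of Li and Long \cite{LL} in online learning. We have not seen it used for null steps. The half-space argument is a standard use of separation and upper semicontinuity. Classical bundle theory also has a short compactness argument for null steps, based on the distances between all stored subgradients \cite[Chapter IX]{HUL}. That argument gives only a dimension-dependent count, whereas inversion retains and improves the dimension-free estimate of \cite{MS}.

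Section \ref{S2} collects the background. Section \ref{S3} treats the line search and a single null step, Section \ref{S4} proves convergence, and Section \ref{S5} concludes.

\section{Mathematical preliminaries}\label{S2}
We write $\norm{\cdot}$ for the Euclidean norm, $\B(x,\varepsilon)$ for the open ball, and $\partial f_i$ for the Clarke subdifferential. Put
$$G(x):=\bigcup_{i=1}^p\partial f_i(x),\qquad G(A):=\bigcup_{y\in A}G(y)\quad(A\subset\R^n).$$
A point $x$ is \emph{Clarke substationary} for \eqref{MOP} if $0\in\conv G(x)$. We use two basic properties of the Clarke subdifferential \cite[Propositions 2.1.2 and 2.1.5]{Clarke}, both of which pass to finite unions.
\begin{itemize}
\item[(P1)] $G(x)$, and hence $\conv G(x)$, is nonempty and compact. If $A$ is bounded, so is $G(A)$.
\item[(P2)] An open set that contains $G(x)$ contains $G(y)$ for all $y$ near $x$.
\end{itemize}

\begin{definition}[\cite{Mif}, in the form used in \cite{MS}]\label{wus}
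A locally Lipschitz function $f:\R^n\to\R$ is weakly upper semismooth if
$$\limsup_{s\to\infty}\zeta_s^Td\ \geq\ \liminf_{s\to\infty}\frac{f(z+h_sd)-f(z)}{h_s}$$
whenever $z,d\in\R^n$, $0<h_s\downarrow0$ and $\zeta_s\in\partial f(z+h_sd)$.
\end{definition}

The next lemma is the usual projection inequality, in the normalization that we need.

\begin{lemma}\label{proj}
Let $C\subset\R^n$ be a compact convex set with least-norm element $v\neq0$, and let $w:=v/\norm{v}^2$. Then $\xi^Tw\geq1$ for all $\xi\in C$.
\end{lemma}
\begin{proof}
On $[0,1]$, the function $t\mapsto\norm{v+t(\xi-v)}^2$ is smallest at $t=0$. Its derivative there, $2(\xi^Tv-\norm{v}^2)$, is therefore nonnegative.
\end{proof}

\section{Improving the search direction}\label{S3}
Fix parameters $0<\beta<c<1$, $0<\eta<1/2$ and $0<\bar t<\varepsilon$. Given a point $x$ and a vector $v\neq0$, put
\begin{equation}\label{phi}
d:=-v/\norm{v},\qquad \varphi_i(t):=f_i(x+td)-f_i(x)+\beta t\norm{v}.
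\end{equation}
The sufficient decrease condition for $f_i$ is $\varphi_i(t)\leq0$. If it fails at $\bar t$, a new subgradient is sought by the following line search \cite[Algorithm 2]{MS}. Here and below, subgradients may be chosen arbitrarily.

\begin{algo}[\texttt{FES}]\label{FES}
The input is $x$, $v$ and an index $i$ with $\varphi_i(\bar t)>0$. Set $[l_0,u_0]:=[0,\varepsilon]$ and $t_0:=\bar t$. For $s=0,1,\ldots$:
\begin{enumerate}
\item Compute $\xi_s\in\partial f_i(x+t_sd)$. If $\xi_s^Td\geq-c\norm{v}$, return $g:=\xi_s$.
\item Let $[l_{s+1},u_{s+1}]$ be $[t_s,u_s]$ if $\varphi_i(t_s)\leq0$, and $[l_s,t_s]$ otherwise.
\item Choose $t_{s+1}$ in this interval, at distance at least $\eta(u_{s+1}-l_{s+1})$ from both endpoints.
\end{enumerate}
\end{algo}

\begin{theorem}\label{T-FES}
If $f_i$ is weakly upper semismooth, Algorithm \ref{FES} terminates. Its output satisfies $g\in G(\B(x,\varepsilon))$ and $g^Tw\leq c$, where $w:=v/\norm{v}^2$.
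\end{theorem}
\begin{proof}
All trial steps lie in $(0,\varepsilon)$, and $g^Tw\leq c$ restates the stopping test. So only termination needs proof.

Suppose that the search never stops. Since $[l_1,u_1]=[0,\bar t\,]$, for every $s\geq1$ we have $\varphi_i(l_s)\leq0<\varphi_i(u_s)$, and $u_s$ is an earlier trial step. The subgradient $\zeta_s\in\partial f_i(x+u_sd)$ computed at that step failed the test. The intervals are nested, and each length is at most $1-\eta$ times the previous one from then on, so they shrink to a point $t^*$. By continuity,
$$\varphi_i(t^*)=\lim_{s\to\infty}\varphi_i(l_s)\leq0.$$
Hence $\varphi_i(u_s)>\varphi_i(t^*)$, and in particular $0<h_s:=u_s-t^*\downarrow0$. With $z:=x+t^*d$, we thus have $\zeta_s\in\partial f_i(z+h_sd)$ and
$$\zeta_s^Td<-c\norm{v},\qquad \frac{f_i(z+h_sd)-f_i(z)}{h_s}>-\beta\norm{v}\qquad\text{for all }s\geq1.$$
As $\beta<c$, this contradicts Definition \ref{wus}. (If $h_s\downarrow0$ is read strictly, omit repeated values of $h_s$.)
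\end{proof}

The following lemma measures the gain from the new subgradient.

\begin{lemma}\label{gain}
Let $v\neq0$ and $w:=v/\norm{v}^2$. Suppose that $g^Tw\leq c$ and $\norm{g}\leq L$, where $L>0$. If a compact convex set contains $v$ and $g$ and has least-norm element $v_+\neq0$, then
$$\frac1{\norm{v_+}^2}\geq\frac1{\norm{v}^2}+\frac{(1-c)^2}{L^2}.$$
\end{lemma}
\begin{proof}
Write $v_+/\norm{v_+}^2=w+e$. Since $v^Tw=1$ and $g^Tw\leq c$, Lemma \ref{proj} with $\xi=v$ and with $\xi=g$ gives
$$v^Te\geq0,\qquad g^Te\geq1-c.$$
Thus $w^Te\geq0$ and $\norm{e}\geq(1-c)/L$, so $\norm{w+e}^2\geq\norm{w}^2+(1-c)^2/L^2$.
\end{proof}

\section{Finding a Clarke substationary point}\label{S4}
\subsection{Computing an approximately substationary point}
We now state the inner method \cite[Algorithm 3]{MS}, with its backtracking routine \cite[Algorithm 1]{MS} written into Steps 3 and 4. In \cite{MS} each objective has its own set of subgradients. Only their union affects the iterates, and we call it $S$.

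\begin{algo}[\texttt{DS-SP}]\label{DSSP}
The input is a point $x$ and tolerances $\varepsilon,\delta>0$. Choose $\bar t\in(0,\varepsilon)$ and a finite set $T$ of step sizes with $\min T=\bar t$. (In \cite{MS}, $T$ consists of $\bar t$ and a finite geometric progression above it.)
\begin{enumerate}
\item Let $S$ consist of one element of $\partial f_i(x)$ for each $i$.
\item Let $v$ be the least-norm element of $\conv S$. If $\norm{v}\leq\delta$, return $x$. Otherwise define $d$ and $\varphi_i$ by \eqref{phi}.
\item \emph{Serious step.} If some $t\in T$ satisfies $\varphi_i(t)\leq0$ for all $i$, take the largest such $t$, replace $x$ by $x+td$, and go to Step 1.
\item \emph{Null step.} Otherwise, $\varphi_i(\bar t)>0$ for at least one $i$. For each such $i$, add the output of Algorithm \ref{FES} to $S$. Go to Step 2.
\end{enumerate}
\end{algo}

By construction, no objective value ever increases, and at all times
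\begin{equation}\label{inv}
S\subset G(\B(x,\varepsilon)).
\end{equation}

\begin{theorem}\label{T-inner}
If all objectives are weakly upper semismooth and some $f_j$ is bounded below, Algorithm \ref{DSSP} terminates.
\end{theorem}
\begin{proof}
Each line search is finite by Theorem \ref{T-FES}. Suppose that infinitely many steps are taken, so that $\norm{v}>\delta$ throughout. A serious step lowers $f_j$ by at least $\beta\bar t\delta$. Hence, from some time on, all steps are null steps at one point $x$. By (P1), the norms in $G(\B(x,\varepsilon))$ have a bound $L>0$. After each of these null steps, $\conv S$ contains the previous $v$ and an output $g$ of Algorithm \ref{FES}. By Lemma \ref{gain}, each of them raises $1/\norm{v}^2$ by at least $(1-c)^2/L^2$. This is impossible, because $1/\norm{v}^2<1/\delta^2$.
\end{proof}

\subsection{Passing to a Clarke substationary point}
Given $x_0\in\R^n$ and positive sequences $\varepsilon_\nu\downarrow0$ and $\delta_\nu\downarrow0$, the outer method \cite[Algorithm 4]{MS}, run with stopping tolerance zero, is
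\begin{equation}\label{outer}
x_{\nu+1}:=\texttt{DS-SP}(x_\nu,\varepsilon_\nu,\delta_\nu),\qquad\nu=0,1,\ldots
\end{equation}
The choices of $\bar t$ and $T$ may change from call to call. The hypothesis is that of \cite[Assumption 4.1]{MS}.

\begin{assumption}\label{A}
Every $f_i$ is weakly upper semismooth, and there is an index $j$ for which $X:=\{x:f_j(x)\leq f_j(x_0)\}$ is bounded.
\end{assumption}

We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem 4.3]{MS}}]\label{T-main}
Under Assumption \ref{A}, the sequence \eqref{outer} is well defined and bounded, and each of its accumulation points is Clarke substationary for \eqref{MOP}.
\end{theorem}
\begin{proof}
The sublevel set $X$ is compact, so $f_j$ is bounded below. By Theorem \ref{T-inner}, every call in \eqref{outer} terminates. Since $f_j$ never increases, all $x_\nu$ lie in $X$.

Suppose that $x^*$ is an accumulation point with $0\notin\conv G(x^*)$. Lemma \ref{proj} gives a vector $w$ with $\xi^Tw\geq1$ on $G(x^*)$. By (P2), there is $r>0$ such that
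$$G(\B(x^*,r))\subset H:=\{\xi:\xi^Tw>1/2\}.$$
For infinitely many $\nu$ we have $\B(x_{\nu+1},\varepsilon_\nu)\subset\B(x^*,r)$. For these $\nu$, the final set $S$ of the call that returns $x_{\nu+1}$ lies in $H$, by \eqref{inv}. As $H$ is convex, it also contains the final vector $v=v_\nu$ of that call. Therefore
$$1/2<v_\nu^Tw\leq\delta_\nu\norm{w}$$
for infinitely many $\nu$, which contradicts $\delta_\nu\to0$.
\end{proof}

\begin{remark}
The proof also counts steps. Under Assumption \ref{A}, start Algorithm \ref{DSSP} in $X$. Let $L>0$ bound the norms of the subgradients on the $\varepsilon$-neighborhood of $X$, and put $\Delta:=f_j(x_0)-\min f_j$. There are at most $\Delta/(\beta\bar t\delta)$ serious steps. If $m\geq1$ steps are taken from one point, the first $m-1$ are null, and Lemma \ref{gain} gives
$$\frac1{\delta^2}>\frac1{L^2}+(m-1)\frac{(1-c)^2}{L^2}\geq m\,\frac{(1-c)^2}{L^2}.$$
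The total number of serious and null steps is therefore at most
$$\Big(1+\frac{\Delta}{\beta\bar t\delta}\Big)\frac{L^2}{(1-c)^2\delta^2}.$$
Iterating the contraction in \cite{MS} would cost an additional factor of order $\log(L/\delta)$. The order $L^2/\delta^2$ per point agrees with the single-objective count in \cite{KL}. Trials inside Algorithm \ref{FES} are not counted here.
\end{remark}

\section{Conclusion}\label{S5}
We have reproved the convergence theorem of Maleknia and Soleimani-damaneh for their algorithm and under their assumptions. Semismoothness enters once, at the right endpoints of the line search. The inequality $\xi^Tw\geq1$ then does two jobs: applied to the stored subgradients it limits the number of null steps, and applied at an accumulation point it proves substationarity.

\end{document}
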